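# Subadditivity for master equality polyhedra with arbitrary symmetric index sets

Claude

*Autonomous unpublished manuscript*

## Abstract

The variables of the $m$-row master equality polyhedron (MEP) are indexed by the integer points of a box. Dash, Fukasawa and Günlük showed that subadditivity conditions need exponentially many terms to imply validity for the MEP, whereas two terms suffice for Gomory's master group polyhedra. We ask whether adding variables can produce a master polyhedron that needs only a few terms.

We show that no finite symmetric index set achieves this. Let $m\ge4$, and let $J=-J$ be any finite subset of $\mathbb Z^m$ that contains a sufficiently large box centered at the origin. If $k$-term subadditivity on $J$ implies validity for every right-hand side in $J$, then $k\ge(1-o(1))/\omega_m$, where $\omega_m$ is the volume of the Euclidean unit ball. In particular, $k\ge(m/2\pi e)^{m/2}$ for large $m$. We assume nothing about the convexity, density or size of $J$. The bound is best possible up to a factor $2^{O(m)}$.

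## 1 Introduction

Gomory [7] described the nontrivial facets of his master group polyhedra through the two-term subadditivity conditions $\pi_u+\pi_v\ge\pi_{u+v}$. These conditions imply validity for every right-hand side and any number of rows. Dash, Fukasawa and Günlük [3, 4] replaced Gomory's congruences by equations and obtained the *master equality polyhedron* (MEP). Its faces include the integer hulls of all systems $Ax=b,\ x\ge0$ with bounded integer data and distinct columns.

We allow a general index set in their definition. For a finite set $J\subset\mathbb Z^m$ containing $0$ and a nonzero $r\in J$, let

$$K(J,r)=\operatorname{conv}\Big\{x\in\mathbb Z_+^J:\ \sum_{v\in J}v\,x_v=r\Big\}.$$

The MEP is obtained when $J$ is the box $I^m(n)=[-n,n]^m\cap\mathbb Z^m$, and it is a face of $K(J,r)$ whenever $J\supseteq I^m(n)$. A vector $\pi\in\mathbb R^J$ satisfies *$k$-term subadditivity* if

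$$\pi_{v_1}+\dots+\pi_{v_t}\ \ge\ \pi_{v_1+\dots+v_t}$$

whenever $t\le k$ and the vectors $v_1,\dots,v_t$ and their sum lie in $J$. Let $k^*(J)$ be the least $k\ge2$ such that, for every nonzero $r\in J$, these conditions and $\pi_r=1$ imply that $\pi x\ge1$ is valid for $K(J,r)$. Let $k^*(m)=\sup_n k^*(I^m(n))$.

**Theorem 1.1** [4] *We have $k^*(2)=2$, $k^*(3)=4$, and $k^*(m)\ge(3/8)2^m+1$ for $m\ge3$.*

A sequence of $t\ge2$ vectors in a set is *minimal* if its sum lies in the set and no sum of between $2$ and $t-1$ of its terms does. Let $\tau(m)$ be the largest length of a minimal sequence in $[-1,1]^m$. Then $k^*(m)\le\tau(m)$. Buchin, Matoušek, Moser and Pálvölgyi proved the following bounds.

**Theorem 1.2** [1] *We have $\tau(m)<4(2m)^m$. For some constant $c>0$, we have $\tau(m)\ge(cm)^{m/2}$ when $m$ is a power of two, and $k^*(m)\ge(cm)^{m/4}$ when $m$ is even.*

All of these lower bounds place vectors on the boundary of a box so that their short sums fall outside it. One may therefore hope to recover Gomory's situation by adding well-chosen vectors to the index set. This does work for some small boxes (Example 2.3). Our main result is that, for large boxes, it fails for every finite set $J$ that is *symmetric*, meaning $J=-J$. Let $\omega_j$ be the volume of the Euclidean unit ball in $\mathbb R^j$, with $\omega_0=1$.

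**Theorem 1.3** *For every $m\ge4$ there is a number $n_0(m)$ such that every finite symmetric set $J$ with $I^m(n_0(m))\subseteq J\subset\mathbb Z^m$ satisfies*

$$k^*(J)\ \ge\ \frac{1-C(3/4)^m}{\omega_m},$$

*where $C$ is an absolute constant. In particular, $k^*(J)\ge(m/2\pi e)^{m/2}$ for these sets when $m$ is large.*

**Theorem 1.4** *If $J$ is the set of integer points in a Euclidean ball centered at the origin of $\mathbb R^m$, then $k^*(J)\le6(30\sqrt m)^m$.*

Thus, for $n\ge n_0(m)$, the least value of $k^*(J)$ over all finite symmetric $J\supseteq I^m(n)$ is $(\Theta(m))^{m/2}$. Taking $J$ to be a box in Theorem 1.3 gives $\tau(m)\ge k^*(m)\ge(m/2\pi e)^{m/2}$ for all large $m$.

Like $k^*(m)$, the number $k^*(J)$ refers to the whole master polyhedron and to the worst right-hand side in its index set. Theorem 1.3 does not bound the size of extended formulations. If validity is required only on the face indexed by $I^m(n)$, with $r\in I^m(n)$, then two-term conditions on $I^m(2mn)$ suffice by the Steinitz lemma; compare [5].

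The difficulty in Theorem 1.3 is that the box may be a negligible part of $J$. A priori, the rest of $J$ could lie on lines, in sublattices, or in scattered clusters. We prove that if $k^*(J)$ stays bounded while the box grows, then suitable linear images of $J$ converge, along a subsequence, to a set of positive volume. A volume comparison then gives the bound. Our use of the Balog–Szemerédi–Gowers and Freiman theorems, and of a limit object, follows the work on sum-avoiding sets by Sudakov, Szemerédi and Vu [11] and by Tao and Vu [14].

Section 2 contains an example and the tools we need. In Section 3 we derive two properties of index sets with $k^*(J)\le k$. We use them to find additive structure in Section 4, and to construct the limit in Section 5. Section 6 proves Theorems 1.3 and 1.4.

## 2 Preliminaries

### 2.1 Minimal sequences and closed sets

We begin with one criterion for upper bounds and one for lower bounds. Both are implicit in [4].

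**Observation 2.1** *If every minimal sequence in $J$ has at most $k$ terms, then $k^*(J)\le k$.*

**Proof.** Let $\pi$ satisfy $k$-term subadditivity, and take a sequence of at least two vectors of $J$ with sum $r$. A shortest subsequence that has at least two terms and sum in $J$ is minimal. Replacing it by its sum does not increase the total $\pi$-value. Repeating this step leaves the single term $r$. ∎

For a given $k$, call $Z\subseteq J$ *closed* if every sum of between $1$ and $k$ elements of $Z$ that lies in $J$ also lies in $Z$. Repetitions are allowed in all sums.

**Lemma 2.2** *If $k^*(J)\le k$ and $Z$ is closed, then $Z$ contains every nonzero $r\in J$ that is a sum of any number of elements of $Z$.*

**Proof.** Let $\pi$ be $0$ on $Z\cup\{0\}$ and $1$ elsewhere. It satisfies $k$-term subadditivity because $Z$ is closed. If $r\notin Z$, then $\pi_r=1$, while $\pi x=0$ for some $x\in K(J,r)$. ∎

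The next example shows that a larger index set can need fewer terms.

**Example 2.3** For $k=2$, the vectors $(1,1,1)$, $(1,-1,-1)$ and $(-1,1,-1)$ form a closed subset of $I^3(1)$. Their sum is $(1,1,-1)$, so $k^*(I^3(1))\ge3$.

Now let $J=I^3(1)\cup(I^2(2)\times\{0\})$, and take at least three vectors of $J$ with sum in $J$. If the last coordinates $1$ and $-1$ both occur, then two corresponding vectors have their sum in $J$. Otherwise, at most one vector has a nonzero last coordinate, and the vectors with last coordinate zero have their sum in $I^2(2)\times\{0\}$. Since $\tau(2)=2$ [4], two of them have their sum in $J$. Hence $k^*(J)=2$.

### 2.2 Results from additive combinatorics

The *additive energy* $\mathcal E(A)$ of a finite set $A\subset\mathbb Q^m$ is the number of solutions of $x+y=x'+y'$ in $A$. For nonzero rationals $a,c$, the Cauchy–Schwarz inequality gives

$$|\{(x,y,x',y')\in A^4:\ cx+ay=cx'+ay'\}|\ \le\ \mathcal E(A). \tag{1}$$

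We state three known results for sequences of configurations in which a parameter $N$ tends to infinity.

**Theorem 2.4** (Szemerédi and Trotter [12]) *Suppose that a set of $O(N)$ points in a real affine or projective space has $o(N)$ points on each line. For every $\delta>0$ there is a constant $b$ such that, for large $N$, at most $\delta N^2$ ordered pairs of distinct points span a line with more than $b$ of the points.*

This form follows from the usual bound $O(N^2/h^3+N/h)$ on the number of lines with at least $h$ points, by summing over powers of two between $b$ and $o(N)$.

**Theorem 2.5** (Elekes [6]; see [10, Theorem 2.3]) *Let $X\subset\mathbb R$ have $\Theta(N)$ elements. Suppose that $\Omega(N)$ lines, none horizontal or vertical, each contain $\Omega(N)$ points of $X\times X$. Then $\Omega(N)$ of these lines are parallel, or $\Omega(N)$ of them are concurrent.*

**Theorem 2.6** (Balog–Szemerédi–Gowers and Freiman; see [13, Chapters 2 and 5]) *If $A\subset\mathbb Q^m$ has $\Theta(N)$ elements and $\mathcal E(A)=\Omega(N^3)$, then $\Omega(N)$ points of $A$ lie in a progression*

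$$P=\Big\{g_0+\sum_{j=1}^d\nu_jg_j:\ \nu_j\in\{0,\dots,M_j-1\}\Big\}, \tag{2}$$

*where $g_0,\dots,g_d\in\mathbb Q^m$, $d=O(1)$ and $|P|=M_1\cdots M_d=O(N)$.*

We write $\operatorname{val}_p$ for the $p$-adic valuation, with $\operatorname{val}_p(0)=\infty$. The valuation of a rational vector is the least valuation of its coordinates. The norm $\|\cdot\|$ is the maximum norm, and $e_1,\dots,e_m$ are the unit vectors.

## 3 Two consequences of validity

In this section $J\subset\mathbb Z^m$ is finite and symmetric, contains $0$, and has $k^*(J)\le k$. The lower bound will use the last hypothesis only through the next two lemmas.

**Lemma 3.1** *Let $L$ be the lattice generated by $m$ linearly independent vectors of $J$. For every $w\in J+L$ there is a $c\in\{2,\dots,k\}$ with $cw\in J+L$.*

**Proof.** We may assume that $w\in J$. Suppose that there is no such $c$. In particular, $2w\notin L$.

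Let $Z=J\cap(L\cup(w+L))$. A sum of at most $k$ elements of $Z$ lies in $cw+L$ for some $0\le c\le k$. If it lies in $J$, then $c\le1$. Hence $Z$ is closed.

The set $Z$ contains $w$, the generators of $L$, and the negatives of these generators. Since $w$ has finite order modulo $L$, the vector $-w$ is a sum of elements of $Z$. Lemma 2.2 gives $-w\in Z$, and therefore $2w\in L$, a contradiction. ∎

By iterating the lemma, we obtain integers $1=q_0<q_1<\cdots$ with

$$q_{s+1}/q_s\in\{2,\dots,k\}\qquad\text{and}\qquad q_sw\in J+L.$$

We call such a sequence an *$L$-chain of $w$*. No prime larger than $k$ divides any of its terms.

The second lemma is the only place where we use the box.

**Lemma 3.2** *Suppose that $J\supseteq I^m(n)$, where $n$ is sufficiently large in terms of $m$, $k$ and $T$. Let $\psi$ be a linear function whose maximum on $J$ is $1$. Then $T$ rational affine hyperplanes cannot cover $\{x\in J:|\psi(x)|\ge1/k\}$.*

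**Proof.** Suppose that the hyperplanes $\varphi_l(x)=h_l$, $l=1,\dots,T$, cover this set, where each $\varphi_l$ has coprime integer coefficients. Choose $v\in J$ with $\psi(v)=1$, and let $p$ be the least prime larger than $\max\{k,T+1\}$.

There is an $s\in\{0,m,2m,\dots,(k+1)Tm\}$ such that none of the $(k+1)T$ numbers

$$h_l+c\,\varphi_l(v),\qquad 1\le l\le T,\quad 0\le c\le k, \tag{3}$$

has its $p$-adic valuation in $[s+1,s+m]$. Call a linearly independent list $u_1,\dots,u_m\in J$ *admissible* if

$$\operatorname{val}_p\varphi_l(u_j)=s+j\qquad\text{for all }l,j.$$

Such a list exists. Indeed, $T+1$ hyperplanes do not cover $\mathbb F_p^m$, so we can successively choose $z_1,\dots,z_m\in\{0,\dots,p-1\}^m$ that are independent modulo $p$ and satisfy $p\nmid\varphi_l(z_j)$ for all $l,j$. For large $n$, the vectors $p^{s+j}z_j$ lie in $I^m(n)$.

Choose an admissible list with the largest absolute determinant, and change signs so that $v$ lies in the cone it generates. For a nonzero vector $y=\sum_j a_ju_j$ with $a\in\mathbb Z_+^m$, call the first nonzero $a_j$ its *leading coefficient*. Let $Z_0$ consist of the vectors of this form that lie in $J$ and have leading coefficient $1$.

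Let $y$ be a sum of between $1$ and $k$ elements of $Z_0$. Its leading coefficient $a_j$ is at most $k<p$, so $\operatorname{val}_p\varphi_l(y)=s+j$ for all $l$. This has two consequences.

(i) If $y\in J$, then replacing $u_j$ by $y$ gives an admissible list and multiplies the determinant by $a_j$. Hence $a_j=1$, and $Z_0$ is closed.

(ii) By the choice of $s$ for the numbers (3), the vector $y-cv$ lies on none of the hyperplanes for $0\le c\le k$.

By (ii) with $c=0$, we have $|\psi|<1/k$ on $Z_0$. In particular, $v\notin Z_0$. If $c\ge1$ and $y$ is a sum of between $1$ and $k-c$ elements of $Z_0$, then $\psi(y-cv)<-1/k$, so (ii) implies $y-cv\notin J$. Also, $-cv\notin J$ for $c\ge2$. Therefore $Z=Z_0\cup\{-v\}$ is closed.

Some positive integer multiple $tv$ is a sum of the vectors $u_j\in Z_0$. Thus $v=tv+(t-1)(-v)$ is a sum of elements of $Z$. Since $v\notin Z$, this contradicts Lemma 2.2. ∎

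## 4 Additive structure of the index set

### 4.1 Normalization and counting

In Sections 4 and 5 we fix $m\ge4$ and $k\ge2$. We assume that for every $n$ there is a finite symmetric set $J_n$ with $I^m(n)\subseteq J_n\subset\mathbb Z^m$ and $k^*(J_n)\le k$. We drop the subscript and pass to subsequences when needed. Asymptotic notation refers to $n\to\infty$, and a *constant* is a quantity independent of $n$.

Choose $m$ vectors of $J$ with the largest absolute determinant, and use them as the coordinate basis. From now on,

$$e_1,\dots,e_m\in J\subset\mathbb Q^m,\qquad |\det(v_1,\dots,v_m)|\le1\quad\text{for all }v_1,\dots,v_m\in J. \tag{4}$$

It follows that $J\subset[-1,1]^m$. The conclusions of Lemmas 3.1 and 3.2 survive this rational change of coordinates. In particular, Lemma 3.1 applies to $L=\mathbb Z^m$, and Lemma 3.2 applies to each coordinate function.

Let $\eta_0=1/(2k)$. For a constant $\eta\in(0,\eta_0]$, define

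$$S_i(\eta)=\{x\in J:|x_i|\ge\eta\},\qquad S(\eta)=\bigcup_{i=1}^mS_i(\eta),\qquad N=|S(\eta_0)|.$$

Lemma 3.2 shows that $N\to\infty$. Let $D$ be the set of lines through the origin that contain a nonzero point of $J$. We have no bound on $|J|$ in terms of $N$, but the following bounds will suffice.

**Lemma 4.1** *We have $|S(\eta)|=O(N)$ for every constant $\eta$, and $|D|=O(N)$.*

**Proof.** Let $x\in J$ with $0<\|x\|<\eta_0$. In a $\mathbb Z^m$-chain of $x$, take the first term $q$ with $\|qx\|\ge\eta_0$. Then $\|qx\|<1/2$, so there is a $t\in\{0,\pm1\}^m$ with

$$x'=qx+t\in S(\eta_0). \tag{5}$$

There are at most $3^mN$ pairs $(x',t)$, and the pair determines the line through $x$. If $\|x\|\ge\eta$, then $q\le1/\eta$, and $(x',t,q)$ determines $x$. ∎

**Lemma 4.2** *For every constant $\eta$ and every $i$, there is a constant finite set $\mathcal T$ of triples $(c,a,t)\in\mathbb Z\times\mathbb Z\times\mathbb Z^m$, with $1\le c\le k/\eta$, $a\ne0$ and $t_i=0$, such that for all $w,u\in S_i(\eta)$ some triple satisfies $cw+au+t\in J$.*

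**Proof.** Let $L$ be generated by $u$ and the vectors $e_j$ with $j\ne i$. Let $c$ be the first term larger than $1/\eta$ in an $L$-chain of $w$. Then $c\le k/\eta$, and $cw+au+t\in J$ for some integral $a$ and $t$ with $t_i=0$. Since $|cw_i|>1$, we have $a\ne0$. Finally, $|a|\le(c+1)/\eta$ and $\|t\|\le1+c+|a|$. ∎

We next rule out concentration on planes, by which we mean subspaces of dimension two.

**Lemma 4.3** *For every constant $\eta$, the largest number of points of $S(\eta)$ in an affine plane is $o(N)$. The largest number of lines of $D$ in a plane through the origin is also $o(N)$.*

**Proof.** Suppose that $A\subseteq S_i(\eta)$ has $\Omega(N)$ points and lies in $h+E$, where $E$ is a linear subspace of dimension two. We may take $h$ and $E$ to be rational. By Lemma 4.2, each $u\in S_i(\eta)$ has a triple $(c,a,t)\in\mathcal T$ such that the plane

$$z(u)+E,\qquad\text{where }z(u)=ch+au+t,$$

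contains at least $|A|/|\mathcal T|$ points of $J$.

Fix any constant $T$. Choose $u_1,\dots,u_T\in S_i(\eta)$ in turn, and put $E_s=E+\mathbb Rz(u_s)$. When choosing $u_s$, we require that

$$ch+au_s+t\notin E\cup E_1\cup\dots\cup E_{s-1}\qquad\text{for all }(c,a,t)\in\mathcal T.$$

This excludes at most $T|\mathcal T|$ rational affine subspaces of dimension at most $3<m$. The choice is therefore possible for large $n$, by Lemma 3.2.

Any two of the spaces $E_s$ meet exactly in $E$, and $z(u_s)\notin E$. Hence all the points of the planes $z(u_s)+E$ lie on different lines through the origin, and $|D|\ge T|A|/|\mathcal T|$. For large $T$ this contradicts Lemma 4.1.

For the second assertion, consider a line of $D$ in a plane $E$ through the origin. Either it meets $S(\eta_0)$, or it is determined by a pair $(x',t)$ as in (5) with $x'\in E+t$. Apply the first assertion to the $3^m$ planes $E+t$. ∎

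### 4.2 Progressions

The next lemma turns a shortage of directions into additive energy. Theorem 2.5 is applied to a related question on planar point sets in [10, Corollary 2.4].

**Lemma 4.4** *Let $A\subseteq S(\eta)$ have $\Omega(N)$ points. If $x-y$ lies on a line of $D$ for all but $o(N^2)$ pairs $(x,y)\in A^2$, then $\mathcal E(A)=\Omega(N^3)$.*

**Proof.** By Lemmas 4.1 and 4.3, Theorem 2.4 applies to $A$, and also to $D$ viewed as a set of projective points.

Call an ordered pair of distinct points of $A$ an *edge* if its direction is in $D$ and its line contains at most $b$ points of $A$. Choose the constant $b$ so that there are at least $0.9|A|^2$ edges. Then at least $0.7|A|^3$ ordered triples $(x,y,z)$ have edges as all three sides. Only $O(N^2)$ of these triples are collinear.

At most $b^2|A|$ of the triples have prescribed directions for $y-x$ and $z-x$. Choose a constant $b'$ so that at most $|A|^2/(10b^2)$ ordered pairs of lines of $D$ span a plane with more than $b'$ lines of $D$. After discarding the corresponding triples and the collinear ones, we keep at least $|A|^3/2$ triangles.

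The ordered triple of side directions of these triangles takes at most $b'|D|^2=O(N^2)$ values. By Cauchy–Schwarz, there are $\Omega(N^4)$ pairs of triangles with parallel corresponding sides. In each pair, one triangle is the image of the other under a map

$$g(x)=\alpha x+\beta,\qquad \alpha\in\mathbb Q\setminus\{0\},\quad\beta\in\mathbb Q^m.$$

The first edges of the two triangles determine $g$.

Put $\rho(g)=|\{z\in A:g(z)\in A\}|$. There are at most $b|A|^3$ pairs of parallel edges, and each extends to at most $\rho(g)\le|A|$ of our pairs of triangles. Therefore $\Omega(N^3)$ pairs of parallel edges have $\rho(g)=\Omega(N)$. A given map arises from at most $|A|^2$ pairs of edges, so there are $\Omega(N)$ different maps with $\rho(g)=\Omega(N)$.

Fix an injective $\mathbb Q$-linear map $\lambda:\mathbb Q^m\to\mathbb R$. Apply Theorem 2.5 to $X=\lambda(A)$ and the graphs of the functions $s\mapsto\alpha s+\lambda(\beta)$.

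Suppose that $\Omega(N)$ of the graphs are concurrent. Solving for the intersection of two of them shows that the common point has abscissa $\lambda(z_0)$ for some $z_0\in\mathbb Q^m$. The corresponding maps then agree at $z_0$ and have different values of $\alpha$. By averaging, some $z\in A\setminus\{z_0\}$ is sent into $A$ by $\Omega(N)$ of them. Its images $g(z_0)+\alpha(z-z_0)$ are distinct and collinear, contrary to Lemma 4.3.

Hence $\Omega(N)$ of the maps have the same $\alpha$. Summing $\rho(g)^2$ over them gives $\Omega(N^3)$ solutions of $y-\alpha z=y'-\alpha z'$ in $A$. Now apply (1). ∎

Call a set *large* if it has $\Omega(N)$ points and lies in $S(\eta)$ for some constant $\eta$. A *piece* is a large set $G$ together with a progression $P\supseteq G$ of the form (2), in which $d$ is constant, $|P|=M_1\cdots M_d=O(N)$, and every $M_j$ tends to infinity.

**Lemma 4.5** *Along a subsequence, every large set contains a piece.*

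**Proof.** By the pigeonhole principle, the set has a large subset $A\subseteq S_i(\eta)$ of diameter at most $\eta^2/(2k)$. For $w,u\in A$, Lemma 4.2 gives a point

$$x=cw+au+t=c(w-u)+(c+a)u+t\in J,$$

and $\|c(w-u)\|\le\eta/2$. If $c+a\ne0$, then $|x_i|\ge\eta/2$. If $c+a=0$ and $t\ne0$, then $\|x\|\ge1-\eta/2$. In the remaining case, $x=c(w-u)$. Thus either $x\in S(\eta/2)$, or $w-u$ lies on a line of $D$.

If the first alternative holds for only $o(N^2)$ pairs, then $\mathcal E(A)=\Omega(N^3)$ by Lemma 4.4. Otherwise it holds, along a subsequence, for $\Omega(N^2)$ pairs with the same triple $(c,a,t)$. On these pairs $cw+au$ takes $O(N)$ values, by Lemma 4.1. Cauchy–Schwarz and (1) again give $\mathcal E(A)=\Omega(N^3)$.

Apply Theorem 2.6. Along a subsequence, $d$ is constant and each $M_j$ is constant or tends to infinity. For each constant $M_j$, fix a most frequent value of $\nu_j$. What remains is a piece. ∎

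## 5 The limit of the index sets

We first record two ways in which a piece is spread out. For a piece $(G,P)$ and a linear function $\varphi$, let

$$\sigma(\varphi)=\max_{1\le j\le d}M_j|\varphi(g_j)|,\qquad \Delta=\max_{1\le j\le d}M_j\|g_j\|.$$

**Observation 5.1** *Let $(G,P)$ be a piece, and let $A\subseteq P$ have $\Omega(N)$ points.*

*(a) If $\sigma(\varphi)>0$, then any interval of length $\varepsilon\sigma(\varphi)$ contains $\varphi(x)$ for at most $(\varepsilon+o(1))|P|$ points $x\in P$. Consequently, $A$ has diameter $\Theta(\Delta)$.*

*(b) Let $p$ be a constant prime, and let $z\in\mathbb Q^m$, possibly depending on $n$. Then $\operatorname{val}_p(x-z)$ takes one finite value on $\Omega(N)$ points $x\in A$.*

**Proof.** For (a), take an index $j$ attaining $\sigma(\varphi)$, and fix all parameters except $\nu_j$. At most $\varepsilon M_j+1$ values of $\nu_j$ put $\varphi(x)$ in the interval. Applying this to a coordinate function with $\sigma=\Delta$ shows that $A$ has diameter $\Omega(\Delta)$. The diameter of $P$ is at most $d\Delta$.

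For (b), let $\mu=\min_{j\ge1}\operatorname{val}_p(g_j)$, attained at $j$. If $\operatorname{val}_p(g_0-z)<\mu$, then the valuation is the same throughout $P$. Otherwise it is at least $\mu$ throughout $P$. When the other parameters are fixed, the values of $\nu_j$ for which it is at least $\mu+f$ are congruent modulo $p^f$. Such points therefore form a fraction at most $p^{-f}+o(1)$ of $P$. Choose a large constant $f$, and apply the pigeonhole principle to the values $\mu,\dots,\mu+f-1$. ∎

Since $G\subset[-1,1]^m$, part (a) gives $\Delta=O(1)$. We may thus assume that $g_0\to\gamma_0$ and $M_jg_j\to\gamma_j$ for $j=1,\dots,d$. The *dimension* of the piece is the dimension of the span of $\gamma_1,\dots,\gamma_d$.

A piece of dimension zero shrinks to a point. We next use chains to magnify such a piece. Different points may be magnified by different factors, but these factors have only small prime divisors, so part (b) controls them.

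**Lemma 5.2** *There is a piece of positive dimension.*

**Proof.** By Lemma 4.5 there is a piece $(G,P)$ with $G\subseteq S_i(\eta_0)$ for some $i$. We may assume that its dimension is zero, so $\Delta\to0$. By Theorem 2.4 and Lemma 4.3, there are $u\in G$ and a set $A\subseteq G\setminus\{u\}$ of $\Omega(N)$ points that lie on different lines through $u$.

Let $L$ be generated by $u$ and the vectors $e_j$ with $j\ne i$. Every nonzero vector of $L$ has norm at least $\eta_0$. For $w\in A$, the vector $w-u$ belongs to $J+L$ and has norm $o(1)$. Let $q(w)$ be the first term of an $L$-chain of $w-u$ with $\|q(w)(w-u)\|\ge\eta_0/(2k)$. Then $\|q(w)(w-u)\|<\eta_0/2$. Hence, for some $\ell\in L$,

$$x(w)=q(w)(w-u)+\ell\ \in\ S(\eta_0/(2k)).$$

Since $\|\ell\|\le2$, there are only $O(1)$ possibilities for $\ell$. Shrink $A$ so that $\ell$ is the same for all $w$. The points $x(w)$ are now distinct, so they form a large set. By Lemma 4.5, we may shrink $A$ again so that they all lie in a piece $(G',P')$.

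For each prime $p\le k$, apply Observation 5.1(b) to both pieces. We keep $\Omega(N)$ points $w$ on which, for each such $p$, the number

$$\operatorname{val}_pq(w)=\operatorname{val}_p(x(w)-\ell)-\operatorname{val}_p(w-u)$$

takes a single value. No larger prime divides $q(w)$, so $q(w)$ has a single value $q$ on these points.

We have $qd\Delta\ge\eta_0/(2k)$. The remaining points $w$ form a set of diameter $\Omega(\Delta)$, by Observation 5.1(a). Their images $x(w)$ therefore form a set of diameter $\Omega(q\Delta)=\Omega(1)$. Hence $(G',P')$ has positive dimension. ∎

**Lemma 5.3** *A piece of positive dimension has dimension $m$.*

**Proof.** Let $(G,P)$ be the piece, and choose a coordinate $i$ that is nonzero on one of $\gamma_1,\dots,\gamma_d$. By Observation 5.1(a), for every constant $\varepsilon>0$,

$$\text{any interval of length }\varepsilon\text{ contains }w_i\text{ for at most }(O(\varepsilon)+o(1))N\text{ points }w\in G. \tag{6}$$

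After discarding some points, we may therefore assume that $G\subseteq S_i(\eta)$ for a constant $\eta<\eta_0$. Let $Q=\sum_{j=1}^d[-M_j,M_j]\,g_j$. This is a symmetric convex set containing $G-G$.

*Claim: There is a constant $T$ such that, in any list of $T$ points of $S_i(\eta)$, two entries differ by a vector of $(k/\eta)Q$.*

For each $u\in S_i(\eta)$, Lemma 4.2 gives one triple $(c,a,t)$ with $cw+au+t\in J$ for at least $|G|/|\mathcal T|$ points $w\in G$. By (6), there is a constant $\eta'$, independent of $u$, such that at least half of the resulting points lie in $S_i(\eta')$. Call the set of these points $X_u$.

All the sets $X_u$ have at least $|G|/(2|\mathcal T|)$ elements, and they lie in a set of size $O(N)$. So any sufficiently long list has two entries $u,u'$ with the same triple and with $X_u\cap X_{u'}\ne\emptyset$. Then $u-u'\in(c/a)(G-G)\subseteq(k/\eta)Q$, which proves the claim.

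The vectors $g_1,\dots,g_d$ span $\mathbb R^m$ for large $n$. Otherwise the claim would cover $S_i(\eta)$ by fewer than $T$ rational hyperplanes, contrary to Lemma 3.2.

Now suppose that the dimension is less than $m$. Take a nonzero linear function $\varphi$, independent of $n$, that vanishes on $\gamma_1,\dots,\gamma_d$. Put $h=\varphi(\gamma_0)$ and $\sigma=\sigma(\varphi)$. Then $\sigma>0$, $\sigma\to0$, and $\varphi(w)\to h$ uniformly on $G$.

By Observation 5.1(a), there is a constant $\varepsilon>0$ such that at least half of the points $w\in G$ satisfy

$$|\varphi(w)-h|\ge\varepsilon\sigma. \tag{7}$$

By (6), the distribution of $w_i$ on these points has a subsequential limit without atoms. The support of this limit contains an irrational number $\xi$. For each $n$, choose $w\in G$ satisfying (7) in such a way that $w_i\to\xi$.

Take a $\mathbb Z^m$-chain of $w$, and write $u_s=q_sw+t_s\in J$ with $t_s\in\mathbb Z^m$. For fixed $s$, the pair $(q_s,t_s)$ is bounded. By a diagonal argument, we may assume that each such pair is independent of $n$ for all large $n$.

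The distance from $q_s\xi$ to $\mathbb Z$ is never zero. Whenever it is less than $\eta_0=1/(2k)$, it at least doubles in the next step. So it is at least $\eta_0$ for infinitely many $s$, and for each such $s$ we have $u_s\in S_i(\eta)$ when $n$ is large. Choose $T$ of these indices whose values $q_s$ differ pairwise by more than $dk/(\eta\varepsilon)$.

By the claim, two fixed indices $s\ne s'$ among them satisfy, along a subsequence,

$$|\varphi(u_s-u_{s'})|\le dk\sigma/\eta. \tag{8}$$

On the other hand,

$$\varphi(u_s-u_{s'})=(q_s-q_{s'})(\varphi(w)-h)+\big[(q_s-q_{s'})h+\varphi(t_s-t_{s'})\big].$$

The bracket does not depend on $n$, and the other two expressions tend to zero. Hence the bracket is zero. Now (7) and (8) give $|q_s-q_{s'}|\le dk/(\eta\varepsilon)$, a contradiction. ∎

We can now pass to the limit.

**Theorem 5.4** *Let $m\ge4$ and $k\ge2$. Suppose that every box $I^m(n)$ lies in a finite symmetric set $J\subset\mathbb Z^m$ with $k^*(J)\le k$. Then there is a compact set $B\subset\mathbb R^m$ of positive volume such that:*

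1. *$B$ contains $e_1,\dots,e_m$, and any $m$ of its vectors have absolute determinant at most $1$;*
2. *for every $w\in B$ there is a $c\in\{2,\dots,k\}$ with $cw\in B+\mathbb Z^m$.*

**Proof.** By Lemmas 5.2 and 5.3 there is a piece $(G,P)$ of dimension $m$. Along a further subsequence, the normalized sets $J$ converge in the Hausdorff metric to a compact set $B$. Property 1 follows from (4). Property 2 follows from Lemma 3.1, because only finitely many pairs $(c,t)$ can occur in $cw+t\in J$.

The uniform measure on $P$ converges weakly to the image of Lebesgue measure on $[0,1]^d$ under the map $y\mapsto\gamma_0+\sum_jy_j\gamma_j$. This image is absolutely continuous, since $\gamma_1,\dots,\gamma_d$ span $\mathbb R^m$. The uniform measure on $G$ is at most a constant times that on $P$. Any of its weak limits is therefore an absolutely continuous probability measure supported on $B$, so $B$ has positive volume. ∎

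## 6 Bounds on the number of terms

### 6.1 Arbitrary symmetric index sets

We need a volume bound, which comes from the symmetrization argument of Macbeath [9].

**Lemma 6.1** *If any $j$ vectors of a convex body $W\subset\mathbb R^j$ have absolute determinant at most $1$, then $\operatorname{vol}W\le\omega_j$.*

**Proof.** Consider Steiner symmetrization in a hyperplane through the origin, and choose orthonormal coordinates whose last axis is its normal. Each point of the symmetrized body has the form $(x,(a-b)/2)$ with $(x,a),(x,b)\in W$. By linearity in the last coordinate, a determinant of such points is half the difference of two determinants of points of $W$. So symmetrization preserves the hypothesis.

A suitable sequence of symmetrizations converges to a centered ball with the same volume as $W$. Taking $j$ orthogonal radii shows that its radius is at most $1$. ∎

**Lemma 6.2** *If a set $B$ as in Theorem 5.4 exists, then*

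$$F_m(k):=\sum_{c=2}^k\sum_{j=0}^m\binom mj\omega_j\,c^{\,j-m}\ \ge\ 1.$$

**Proof.** Let $W=\operatorname{conv}B$. For $R\subseteq\{1,\dots,m\}$, let $W_R$ be its projection onto the coordinates in $R$. The determinant bound passes from $B$ to $W$ by multilinearity. It passes to $W_R$ because we can append the vectors $e_l$ with $l\notin R$. Hence $\operatorname{vol}W_R\le\omega_{|R|}$.

Adding a unit segment to a convex body increases its volume by the volume of its projection along that segment. Applying this in each coordinate direction gives

$$\operatorname{vol}(cW+[0,1]^m)=\sum_Rc^{|R|}\operatorname{vol}W_R\ \le\ V_c:=\sum_{j=0}^m\binom mj\omega_jc^j.$$

It follows that $cW$ contains at most $V_c$ points of any translate of $\mathbb Z^m$.

Let $B_c=\{w\in B:cw\in B+\mathbb Z^m\}$. Then

$$c^m\operatorname{vol}B_c\le\sum_{t\in\mathbb Z^m}\operatorname{vol}\big(cW\cap(B+t)\big)=\int_B\big|cW\cap(y+\mathbb Z^m)\big|\,dy\le V_c\operatorname{vol}B.$$

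The sets $B_2,\dots,B_k$ cover $B$. Divide by $c^m$, sum over $c$, and cancel $\operatorname{vol}B>0$. ∎

**Proof of Theorem 1.3.** For fixed $m$, only finitely many $k\ge2$ have $F_m(k)<1$. For each of them, Theorem 5.4 and Lemma 6.2 show that some box lies in no finite symmetric $J$ with $k^*(J)\le k$. Hence there is a number $n_0(m)$ such that $k=k^*(J)$ satisfies $F_m(k)\ge1$ for every finite symmetric $J\supseteq I^m(n_0(m))$.

It remains to estimate $F_m(k)$. We may assume that $k\le1/\omega_m$. We use the bound $\omega_j=O(4^{-j})$, and all implied constants are now absolute.

The terms with $j=m$ add up to $(k-1)\omega_m$. Those with $j=m-1$ add up to at most $m\omega_{m-1}\ln k=O(4^{-m}m^2\log m)$. For $j\le m-2$ we have $\sum_{c\ge2}c^{j-m}\le3\cdot2^{j-m}$, so the remaining terms add up to at most

$$3\cdot2^{-m}\sum_{j=0}^m\binom mj2^j\omega_j=O\big((3/4)^m\big).$$

Therefore $1\le k\omega_m+O((3/4)^m)$. The last assertion of the theorem follows from Stirling's bound $1/\omega_m\ge\sqrt{\pi m}\,(m/2\pi e)^{m/2}$. ∎

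### 6.2 The Euclidean ball

For the upper bound, we combine the packing argument of [1] with Chobanyan's rearrangement [2] and the following result of Kulkarni, Reis and Rothvoss.

**Theorem 6.3** [8] *For any vectors $v_1,\dots,v_T$ in the Euclidean unit ball, there are random signs $\epsilon_1,\dots,\epsilon_T$ such that each sum $y_j=\sum_{l\le j}\epsilon_lv_l$ satisfies $\mathbb E\exp(\langle y_j,z\rangle^2/100)\le2$ for every Euclidean unit vector $z$.*

In $\mathbb R^m$ this gives $\mathbb E\|y_j\|_2^2\le100m$. So some choice of signs has $\sum_j\|y_j\|_2^2\le100mT$.

**Proof of Theorem 1.4.** Scale the ball to radius $1$. By Observation 2.1, it is enough to bound the length $t$ of a minimal sequence. Append the negative of its sum to obtain $T=t+1$ vectors with sum zero. Order them as $v_1,\dots,v_T$ so as to minimize

$$\Phi=\sum_{j=1}^T\|s_j\|_2^2,\qquad s_j=v_1+\dots+v_j.$$

Choose signs as above. Form a new order by listing the vectors with sign $+1$ in their old order, followed by those with sign $-1$ in reverse order. If $\epsilon_j=1$, the new partial sum just after $v_j$ is $(y_j+s_j)/2$. If $\epsilon_j=-1$, the new partial sum just before $v_j$ is $(y_j-s_j)/2$. This accounts for all nonzero partial sums of the new order. By minimality,

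$$\Phi\le\frac14\sum_j\|y_j+\epsilon_js_j\|_2^2\le\frac12\,(100mT+\Phi),$$

and so $\Phi\le100mT$.

At least $T/2$ indices thus have $\|s_j\|_2\le\sqrt{200m}$. A cycle is 3-colorable, so at least $T/6$ of them are pairwise nonadjacent in the cyclic order.

Any two such indices $j,j'$ split the cyclic sequence into two arcs, each with between $2$ and $t-1$ terms. One arc avoids the appended vector and has sum $\pm(s_j-s_{j'})$. Since the original sequence is minimal, $\|s_j-s_{j'}\|_2>1$. Comparing the volumes of disjoint balls of radius $1/2$ around these points gives

$$T/6\le\big(2\sqrt{200m}+1\big)^m\le(30\sqrt m)^m.$$ ∎

## 7 Conclusions

The long subadditivity conditions found in [4] and [1] are not caused by the choice of a box as the index set. Every finite symmetric index set that contains a sufficiently large box needs $(\Omega(m))^{m/2}$ terms to imply validity for all of its right-hand sides. The Euclidean ball attains this order up to a factor $2^{O(m)}$.

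Several questions remain open. Our proof uses symmetry in Section 3, and we do not know whether the theorem holds without it. The right-hand side at which validity fails belongs to $J$ but need not belong to the original box. We also have not treated the variant of [4] in which complementarity is imposed. The limit argument gives no explicit value of $n_0(m)$. Finally, it does not apply when $m=3$, where it would be interesting to know whether the improvement in Example 2.3 is possible for arbitrarily large boxes.
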